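# Log-Polynomial Costs and the Reach of the Extended Fundamental Theorem of Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The fundamental theorem of Linear Programming (LP) has been extended to separable lexicographic objectives that are monotonic along line segments. We ask which one-variable costs such an objective can assign to a variable that its first $i$ components leave free to move. We assume that the costs are locally integrable and that, on the feasible space, no variable is constant or an affine function of another. We show that, locally and apart from null sets, the $i$th cost of a free variable has the form $P(u)+\sum_{\mu=1}^s Q_\mu(u)\log|u-\sigma_\mu|$, with $P$ and $Q_\mu$ polynomials. Moreover, the degrees $k_\mu$ of the $Q_\mu$ satisfy

$$s+\max_\mu k_\mu+\sum_\mu\binom{k_\mu}{2}\le i.$$

Conversely, every function meeting this bound occurs for a suitable system of linear constraints. In particular, $u^k\log u$ first becomes available at priority level $1+k(k+1)/2$.

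**Key words:** Linear Programming, Lexicographic Optimization, Separable Functions, Linear Monotonicity, Functional Equations

## 1 Introduction

A solvable linear program in standard form has a basic optimal solution. Brown, Gedlaman, and Martinez [1] (see also [2]) extend this fact to the lexicographic program $\min\{F(x):Ax=b\}$, where

$$F=(F_1,\dots,F_p)^T,\qquad F_i(x)=\sum_{j=1}^n f_{(i,j)}(x_j).$$

We call $f_{(i,j)}$ the *cost* of $x_j$ at *level* $i$. The costs in [1] need be neither linear nor continuous. The main hypothesis is instead that $F$ is *strongly linearly monotonic* over a certain set, meaning that on each segment it is constant or strictly monotonic in the lexicographic order. If $F$ is only nondecreasing or nonincreasing on each segment, it is *linearly monotonic*.

How much nonlinearity does this hypothesis admit? The objective $F_1(x)=f(x_1)$ satisfies it for every strictly increasing $f$. This example is only a relabeling of the linear objective $x_1$, since the value of $F_1$ pins down that variable. The question becomes interesting for variables that the objective does not pin down.

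Throughout, $\Omega$ is a nonempty, convex, relatively open subset of $\{x:Ax=b\}$, and $d$ is its dimension. Null subsets of $\Omega$ refer to $d$-dimensional measure.

**Definition 1 (Free Variable)** *The variable $x_j$ is **free at level $i$** at a point $x\in\Omega$ if there is a $v\in\mathrm{Nul}(A)$ with $v_j\ne0$ such that $F_1,\dots,F_i$ are constant on $x+tv$ for $t$ near $0$. Otherwise it is **pinned**.*

For example, let $\Omega=\{x\in\mathbb R^4: x_3=x_1+x_2,\ x_1>0,\ x_2>0\}$ and

$$F_1=\log x_2-\log x_1,\qquad F_2=x_1\log x_1+x_2\log x_2-x_3\log x_3+x_4 .$$

On a segment, $F_1$ is either strictly monotonic or constant. If it is constant, then $x_2=cx_1$, and

$$F_2=\big(c\log c-(1+c)\log(1+c)\big)x_1+x_4$$

is affine. So $F$ is strongly linearly monotonic, and $x_1$ is free at level 2 at every point. Hence a free variable can have the cost $\log u$ at level 1 and the cost $u\log u$ at level 2. One might expect $u^2\log u$ at level 3, but it requires level 4. The correct count is the following.

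**Definition 2 (Log-Polynomial and Depth)** *A **log-polynomial** is a function*

$$f(u)=P(u)+\sum_{\mu=1}^sQ_\mu(u)\log|u-\sigma_\mu| \tag{1}$$

*on an open interval avoiding the distinct real numbers $\sigma_\mu$, where $P$ and $Q_\mu\neq0$ are real polynomials. With $k_\mu=\deg Q_\mu$, its **depth** is*

$$\operatorname{depth}(f)=s+\max_\mu k_\mu+\sum_{\mu=1}^s\binom{k_\mu}{2}.$$

*Polynomials have depth $0$.*

The representation (1) is unique, as is seen from the poles of a high derivative.

We make two assumptions.

**(A1)** The coordinate functionals $v\mapsto v_j$ on $\mathrm{Nul}(A)$ are nonzero and pairwise nonproportional.

**(A2)** Each cost is real valued and locally integrable on the range of its variable over $\Omega$.

Assumption (A1) is a normalization. We may delete constant variables, and we may merge the costs of two variables that are affine functions of each other. The monotonicity hypothesis in [1] covers the cell of each optimal solution that is not a corner. Such a cell is obtained by fixing the cornered variables and letting the others range between their breakpoints. The costs are monotonic there, so (A2) holds.

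Under (A1) and (A2), Theorem 1 shows that if $F$ is linearly monotonic, then at almost every point the level $i$ cost of a free variable locally agrees, almost everywhere, with a log-polynomial of depth at most $i$. Theorem 2 shows that each such log-polynomial occurs, with constraints that depend on it.

An exceptional set of points is unavoidable. The objective $(x_1-x_2,\ e^{x_1}-e^{x_2})^T$ is strongly linearly monotonic over $\mathbb R^2$, and its variables are free at level 2 exactly on the diagonal.

Two lines of earlier work are close to ours. Debreu and Koopmans [4], and then Crouzeix and Lindberg [3], show that quasiconvexity of a scalar separable function on a product set severely restricts its summands. Their setting has neither coupling constraints nor priorities.

The second line is web geometry. For one analytic objective and $d=2$, the level lines and the coordinate lines form a linear web, and separability is an abelian relation. That case falls under the classical converse of Abel's theorem [8], and we do not claim it as new. For functional equations with given rational inner functions of two variables, Pirio [9] proves that measurable solutions are generically analytic. Fazoli and Pereira [6] prove that abelian relations of codimension-one webs on projective manifolds are Liouvillian. Our level sets have arbitrary codimension, and we do not assume that they form a foliation. When they do, it need not be algebraic, as the example with $u\log u$ shows. We know of no earlier classification in this setting and no earlier form of the depth formula.

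In Sections 2 and 3 we fix $i$ and write

$$G=(F_1,\dots,F_i)^T=\sum_{j=1}^n g_j(x_j),$$

where $g_j$ takes values in $\mathbb R^i$. Truncating vectors preserves $\le_L$. So, if $F$ is linearly monotonic, then *the level sets of $G$ in $\Omega$ are convex*. Those sections use only this property, (A1), and (A2). A set subscript selects a subvector, and the derivative $h'(y)$ of a function on $\Omega$ is a linear map on $\mathrm{Nul}(A)$.

## 2 Free Variables and Log-Polynomial Costs

In this section we show that the costs of free variables are log-polynomials. The first lemma isolates one cost by differentiating the others away, an idea that goes back to Abel (see [9]). Since the costs are not differentiable, we begin by averaging over segments.

**Lemma 1** *For almost every $x\in\Omega$, if $x_j$ is free at level $i$ at $x$, then $g_j$ agrees almost everywhere near $x_j$ with an analytic function whose $n$th derivative is rational.*

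**Proof:** Fix a nonempty $J\subseteq\{1,\dots,n\}$ and put $G_J(y)=\sum_{j\in J}g_j(y_j)$. Let $M$ be the manifold of pairs $(x,v)$ such that $v\in \mathrm{Nul}(A)$ has support $J$ and $x\pm v\in\Omega$. For $\rho\in C_c^\infty(-1,1)$, define

$$\Psi_\rho(x,v)=\int G_J(x+tv)\rho(t)\,dt=\sum_{j\in J}\frac1{|v_j|}\int g_j(u)\,\rho\Big(\frac{u-x_j}{v_j}\Big)du. \tag{2}$$

The last expression shows that $\Psi_\rho$ is smooth on $M$. It also shows that the derivatives of $\Psi_\rho$ depend continuously on $\rho$, and on the $g_j$ in $L^1_{\rm loc}$.

Let $\Lambda$ be the common zero set of all the $\Psi_{\rho'}$. If $v$ is as in Definition 1 and has support $J$, then $(x,v)\in\Lambda$ after $v$ is scaled down.

We claim that every submanifold $S\subseteq M$ contains countably many submanifolds $S'$ with the following property. Each point of $\Lambda\cap S$ lies on some $S'$ such that all the $\Psi_{\rho'}|_{S'}$ vanish to infinite order at that point.

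We use induction on $\dim S$, dimension zero being trivial. Fix a countable dense family of test functions and a countable atlas. The manifold $S$ itself serves wherever all the $\Psi_{\rho'}|_S$ from this family vanish to infinite order. At any other point of $\Lambda\cap S$, some partial derivative $h$ of a component of one of these functions, possibly of order zero, satisfies $h=0$ and $dh\ne0$. The sets $\{h=0,\ dh\neq0\}$ are countably many hypersurfaces of $S$, and the induction hypothesis applies to each. This proves the claim.

Apply the claim to $M$. By Sard's theorem, almost every $x$ is a regular value of all the projections $S'\to\Omega$. Take such an $x$, and let $(x,v)\in\Lambda$. A local section of the appropriate projection gives a smooth map $w$, with $w(x)=v$, such that every $\Psi_{\rho'}(y,w(y))$ vanishes to infinite order at $y=x$.

Let $y(\xi)$, $\xi\in\mathbb R^{d-1}$, affinely parametrize a hyperplane transversal to $v$, with $y(0)=x$. Then

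$$\gamma(\xi,t)=y(\xi)+t\,w(y(\xi))$$

is a local diffeomorphism at $(0,0)$, and its Jacobian matrix is polynomial in $t$. By the chain rule, any differential operator $T$ with constant coefficients satisfies

$$(Th)(x+tv)=\sum_{\alpha,m}c_{\alpha,m}(t)\,\partial_t^m\partial_\xi^\alpha(h\circ\gamma)(0,t) \tag{3}$$

for smooth $h$ and small $t$. The finitely many $c_{\alpha,m}$ are rational, regular at $0$, and independent of $h$.

Fix $j\in J$. For each $k\in J\setminus\{j\}$, (A1) gives a vector in $\mathrm{Nul}(A)$ whose $k$th coordinate is $0$ and whose $j$th coordinate is $1$. Let $T$ be the product of the derivatives in these directions. For smooth costs, $TG_J(y)=g_j^{(|J|-1)}(y_j)$. Applying (3) to mollified costs and passing to the limit with (2), we obtain the identity of distributions

$$g_j^{(|J|-1)}(x_j+tv_j)=\sum_{\alpha,m}c_{\alpha,m}(t)\,h_\alpha^{(m)},$$

where

$$\langle h_\alpha,\rho\rangle=\partial_\xi^\alpha\,\Psi_\rho\big(y(\xi),w(y(\xi))\big)\Big|_{\xi=0}.$$

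By the choice of $w$, we have $\langle h_\alpha,\rho'\rangle=0$ for all $\rho$. Hence each $h_\alpha$ is constant, and $g_j^{(|J|-1)}$ is a rational function without poles near $x_j$. There are finitely many sets $J$, so the lemma follows. ■

Let $O_j$ be the open set of numbers near which $g_j$ has the form in Lemma 1. On each component of $O_j$, the local analytic representatives join into a single function $\hat g_j$.

Consider the points at which Lemma 1 holds and some variable is free. We sort them by their set $J$ of free indices and by the components $O_j^*$ containing $x_j$, for $j\in J$. This gives countably many classes, so we may discard those that are null.

*Through the end of Section 3 we fix a class $X$ that is not null.* We do not need $X$ to be measurable. We use only that an analytic function on a connected open set vanishes identically if its zero set is not null.

Let $Z$ be the complement of $J$. On the convex open set $U=\{y\in\Omega:y_j\in O_j^*,\ j\in J\}$, define the analytic maps

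$$\hat G(y)=\sum_{j\in J}\hat g_j(y_j),\qquad \Phi(y)=\big(y_Z,\hat G(y)\big)\in\mathbb R^Z\times\mathbb R^i .$$

Thus $\Phi$ records the pinned variables and omits their costs. The next lemma transfers the convexity of level sets from $G$ to $\Phi$.

**Lemma 2** *There are an open ball $B\subseteq U$ and an analytic map $v:B\to\mathrm{Nul}(A)$, with derivative $C=v'$, such that*

(i) *$v(y)$ has support $J$ for every $y\in B$,*

(ii) *$\Phi'v=0$, and $C$ vanishes on $\ker\Phi'$, and*

(iii) *the entries of $v$ are polynomials in the entries of $\Phi'$, divided by a minor of $\Phi'$ that has no zero in $B$.*

**Proof:** Take $x\in X$ at which $\Phi'$ has its maximal rank. Near $x$, the level set $Y$ of $\Phi$ through $x$ is a manifold. We first show that it is affine there.

The directions along which $G$ is locally constant at $x$ form a subspace, because the level set of $G$ is convex. So one of these directions, say $v^0$, has support exactly $J$.

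Put $c=\sum_{j\in Z}g_j(x_j)$. Suppose that $S\subseteq U$ is a submanifold on which $y_Z=x_Z$ and on which each $y_j$, $j\in J$, has nonvanishing differential. Then

$$G=\hat G+c\quad\text{almost everywhere on }S. \tag{4}$$

We apply this three times.

First, let $S$ be a short segment through $x$ in the direction $v^0$. By (4) and continuity, $\hat G=G(x)-c$ on the whole segment. Thus the segment lies in $Y$.

Second, since $v^0$ is tangent to $Y$, we may let $S$ be a neighborhood of $x$ in $Y$. By (4), a dense subset of this neighborhood lies in the convex set

$$K=\{y\in U:y_Z=x_Z,\ G(y)=G(x)\}.$$

Third, since $K$ contains the segment, we may let $S$ be the relative interior of $K$. Then $\Phi=\Phi(x)$ on $S$, and by analyticity on $U\cap\operatorname{aff}K$. We conclude that $Y=\operatorname{aff}K$ near $x$.

Write the maximal rank as $d-k$. Choose affine coordinates so that a minor $\Delta$ of order $d-k$, taken from the last $d-k$ columns of $\Phi'$, is not identically zero. Where $\Delta\ne0$, the kernel of $\Phi'$ has a unique basis $w^1,\dots,w^k$ whose first $k$ coordinates form the identity matrix. Cramer's rule shows that these vectors have the form in (iii).

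At a point of $X$ with $\Delta\neq0$, the kernel is locally constant along $Y$. Hence $(w^\mu)'w^\nu=0$ there for all $\mu,\nu$. After multiplication by a power of $\Delta$, these equations are analytic on $U$. Since $X$ is not null, they hold wherever $\Delta\ne0$.

Let $v$ be the constant linear combination of the $w^\mu$ that equals $v^0$ at one such point of $X$, and let $B$ be a small ball around that point. Since $\Phi'v=0$ forces $v_Z=0$, all three statements hold. ■

In particular, $Cv=0$. So the integral curves of $v$ are segments $y+tv(y)$, and $\Phi$ is constant on them.

For each pair $a=(j,\sigma)$, where $j\in J$ and $\sigma\in\mathbb C$ is a pole of $\hat g_j^{(n)}$, define

$$\ell_a(y)=y_j-\sigma,\qquad v_a=v_j,\qquad \kappa_a=v_a/\ell_a .$$

A **cluster** is a maximal set of pairs having the same function $\kappa_a$. Shrinking $B$, we assume that the functions $\kappa$ of different clusters differ at every point. Distinct members of a cluster have distinct indices $j$. By (A1), their functions $\ell_a$ have nonproportional linear parts.

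**Lemma 3** *All the poles $\sigma$ are real, and for $j\in J$,*

$$\hat g_j(u)=P_j(u)+\sum_{a=(j,\sigma)}p_a(u)\log|u-\sigma|,\qquad p_a(u)=\sum_{m\ge0}e_{a,m}(u-\sigma)^m,$$

*where $P_j$ and $p_a\ne0$ are polynomials with values in $\mathbb R^i$. Every cluster $\Gamma$ has at least two members, and*

$$\sum_{a\in\Gamma}e_{a,m}\,\ell_a^{\,m}=0\qquad\text{for all }m\ge0. \tag{5}$$

**Proof:** Integrate the partial fraction expansion of $\hat g_j^{(n)}$. This writes $\hat g_j$ as a polynomial plus finitely many terms

$$c_{a,m}(u-\sigma)^{-m}\quad(m\ge1)\qquad\text{and}\qquad e_{a,m}(u-\sigma)^m\log(u-\sigma)\quad(m\ge0),$$

with complex vector coefficients. Substitute $\ell_a(y+tv)=\ell_a(y)(1+\kappa_at)$ into the identity $\hat G(y+tv)=\hat G(y)$.

For distinct nonzero $\kappa$, the functions $(1+\kappa t)^{-m}$ with $m\geq1$ and $(1+\kappa t)^m\log(1+\kappa t)$ with $m\geq 0$ are linearly independent modulo polynomials. To see this, differentiate many times and compare poles. Therefore each cluster satisfies both (5) and

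$$\sum_{a\in\Gamma}c_{a,m}\ell_a^{-m}=0 .$$

The terms in this last sum have distinct polar hyperplanes, so every $c_{a,m}$ is zero. Thus each $a$ has some $e_{a,m}\ne0$, and (5) shows that its cluster has another member.

Let $a=(j,\sigma)$ and $a'=(j',\sigma')$ be distinct members of a cluster. The ratio $\ell_a/\ell_{a'}=v_j/v_{j'}$ is real on $B$, which means that

$$(y_j-\operatorname{Re}\sigma)\operatorname{Im}\sigma'=(y_{j'}-\operatorname{Re}\sigma')\operatorname{Im}\sigma .$$

By (A1), both imaginary parts vanish. Replacing $\log(u-\sigma)$ by $\log|u-\sigma|$ changes only the polynomial part. The coefficients are then real, because $\hat g_j$ is real and the representation is unique. ■

## 3 A Lower Bound on the Priority Level

In this section we show that the logarithms of Lemma 3 require many objectives. We construct a linear operator for which each cluster supplies an eigenvalue and the coefficients $e_{a,m}$ supply nilpotent chains.

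The equation $\nabla C=-C^2$ below is the familiar Riccati equation for foliations by flat leaves (see [7]). We combine it with the standard device of differentiating with respect to a logarithm as though it were an independent variable.

Identify $\mathbb R^i$ with $\{0\}\times\mathbb R^i$, and set

$$E_{a,m}=\operatorname{span}\{e_{a,m'}:m'\ge m\},\qquad E=\sum_aE_{a,1}\subseteq\mathbb R^i .$$

By Lemma 2(ii), for each $y\in B$ the formula

$$N(y)\,\Phi'(y)w=-\Phi'(y)\,C(y)w$$

defines a linear operator $N(y)$ on the image of $\Phi'(y)$.

**Lemma 4** *The following hold at every point of $B$.*

(i) *$E\subseteq\operatorname{im}\Phi'$, and $Ne_{a,m}\in v_a\,e_{a,m+1}+E_{a,m+2}$ for $m\ge1$. In particular, $N$ maps $E$ to itself and is nilpotent there.*

(ii) *If $a$ and $a'$ lie in a cluster with function $\kappa$, then $\psi=\ell_a/\ell_{a'}$ satisfies $\psi'C=\kappa\psi'$.*

(iii) *For every cluster, $N$ has an eigenvector in $\mathbb R^i$ with eigenvalue $-\kappa\neq0$.*

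**Proof:** Write $\nabla h=h'v$ for the derivative along $v$. Differentiating $\Phi'v=0$ and $Cv=0$ gives

$$\nabla\Phi'=-\Phi'C,\qquad \nabla C=-C^2. \tag{6}$$

The functions $L_a=\log|\ell_a|$ are algebraically independent over the rational functions of $y$. Indeed, analytic continuation around the distinct complex hyperplanes $\ell_a=0$ adds independent integer multiples of $2\pi\sqrt{-1}$ to them. A polynomial relation that survives all these shifts is trivial.

So the field generated by the coordinates and the $L_a$ has derivations $\delta_a=\partial/\partial L_a$. These commute with the ordinary partial derivatives, as one checks on the generators. By Lemmas 2(iii) and 3, the entries of $\Phi$ and $v$ lie in this field, and $z=\delta_av$ is analytic on $B$. Applying $\delta_a$ to $\nabla v=0$ and $\nabla\Phi=0$ yields

$$\nabla z=-Cz,\qquad \nabla(\delta_a\Phi)=-\Phi'z. \tag{7}$$

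Put $q_m=\nabla^m(\delta_a\Phi)/m!$. From (6) and (7) we have

$$\nabla(\Phi'C^{m-1}z)=-(m+1)\Phi'C^mz.$$

By induction, $q_m=(-1)^m\Phi'C^{m-1}z$ for $m\ge1$. Hence $q_m\in\operatorname{im}\Phi'$ and $Nq_m=q_{m+1}$ for $m\geq1$.

On the other hand, if $a=(j,\sigma)$, then $\delta_a\Phi=p_a(y_j)$. Since $\nabla v=0$,

$$q_m=v_a^m\,p_a^{(m)}(y_j)/m!\ \in\ v_a^m\,e_{a,m}+E_{a,m+1}.$$

As $v_a\ne0$, the vectors $q_m,q_{m+1},\dots$ span $E_{a,m}$. Thus $E_{a,m}\subseteq\operatorname{im}\Phi'$ and $NE_{a,m}\subseteq E_{a,m+1}$ for $m\ge1$. Reading $Nq_m=q_{m+1}$ modulo $E_{a,m+2}$ proves statement (i).

For (ii), we have $\nabla\ell_a=\kappa\ell_a$ and $\nabla\ell_{a'}=\kappa\ell_{a'}$. So $\psi'v=0$, and differentiating this gives $\nabla\psi'=-\psi'C$. The formula

$$\psi'=(\ell_{a'}\,d\ell_a-\ell_a\,d\ell_{a'})/\ell_{a'}^2$$

gives $\nabla\psi'=-\kappa\psi'$. This proves statement (ii).

Taking $a\ne a'$ in (ii) shows that $\kappa$ is an eigenvalue of $C$. Let $Cw=\kappa w$ with $w\neq0$. Since $\kappa\ne0$, Lemma 2(ii) gives $\Phi'w\ne0$. Since $v_Z$ vanishes identically, $w_Z=(Cw)_Z/\kappa=0$. So $\Phi'w\in\mathbb R^i$ and $N\Phi'w=-\kappa\Phi'w$, which proves statement (iii). ■

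We need one more fact, which also underlies the classical rank bounds for webs [8]:

$$\text{the $r$th powers of at most $r+1$ functions $\ell_a$ from one cluster are linearly independent.} \tag{8}$$

To verify (8), isolate any one term with at most $r$ directional derivatives, as in Lemma 1.

**Theorem 1** *Assume (A1) and (A2). Suppose that $F$ is linearly monotonic over $\Omega$, or merely that $(F_1,\dots,F_i)$ has convex level sets in $\Omega$. Then the following holds for almost every $x\in\Omega$. If $x_j$ is free at level $i$ at $x$, then $f_{(i,j)}$ agrees almost everywhere near $x_j$ with a log-polynomial $f$, and*

$$\operatorname{depth}(f)\le\min\{i,\ d-1\}.$$

**Proof:** It suffices to treat $x$ in the class $X$ and $j\in J$. By Lemma 3, the last component $f$ of $\hat g_j$ has the form (1). There is nothing more to prove if $s=0$, so assume that $s\ge1$.

The pairs $a_\mu=(j,\sigma_\mu)$ lie in distinct clusters $\Gamma_\mu$, with functions $\kappa_\mu$. The space $\mathbb R^i\cap\operatorname{im}\Phi'$ has dimension at most $\min\{i,d-1\}$. By Lemma 4 it contains $E$, on which $N$ is nilpotent, and $s$ eigenvectors with distinct nonzero eigenvalues. Therefore

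$$s+\dim E\le\min\{i,\ d-1\}. \tag{9}$$

We now bound $\dim E$ from below. Let $K_\mu\ge k_\mu$ be the largest degree of $p_a$ for $a\in\Gamma_\mu$, and let $T_\mu\subseteq\Gamma_\mu$ be the set where this degree is attained. Equation (5) with $m=K_\mu$, together with (8), gives

$$|T_\mu|\ge K_\mu+2.$$

Put $K=\max_\mu K_\mu$. Choose a linear functional $\varphi$ on $\mathbb R^i$ that is nonzero on all the vectors $e_{a,K_\mu}$ with $a\in T_\mu$.

For $0\le r,r'<K$, evaluate the functionals $\varphi N(y)^r$, $y\in B$, on the vectors

$$e_{a,K_\mu-r'}\in E,\qquad a\in T_\mu,\quad K_\mu>r'.$$

By Lemma 4(i), the value is $0$ if $r>r'$, and it is $\varphi(e_{a,K_\mu})\,v_a(y)^r$ if $r=r'$. The array of values is block triangular, and its rank is at most $\dim E$. Hence

$$\dim E\ge\sum_{r=0}^{K-1}h_r,\qquad h_r=\dim\operatorname{span}\{v_a^{\,r}:a\in T_\mu,\ K_\mu>r\}, \tag{10}$$

where the span is taken among functions on $B$.

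Fix $r<K$, and let $s_r\ge1$ be the number of $\mu$ with $K_\mu>r$. For $a\in T_\mu$ we have $v_a/v_j=\ell_a/\ell_{a_\mu}$. So $h_r$ is the dimension of the sum of the $s_r$ spaces

$$V_\mu=\operatorname{span}\{(\ell_a/\ell_{a_\mu})^r:a\in T_\mu\}.$$

Each has dimension at least $r+1$, by (8).

By Lemma 4(ii), every $h\in V_\mu$ satisfies $h'C=\kappa_\mu h'$. The $\kappa_\mu$ are distinct at every point. Thus, if a sum of functions, one from each $V_\mu$, is constant, then each summand is constant. In other words, the sum of the $V_\mu$ is direct modulo constants.

If some $V_\mu$ contains the constants, this gives $h_r\ge1+rs_r$. If none does, it gives $h_r\ge(r+1)s_r\ge1+rs_r$. From (10) we conclude that

$$\dim E\ge\sum_{r=0}^{K-1}(1+rs_r)=K+\sum_{\mu=1}^s\binom{K_\mu}2 .$$

Since $K_\mu\ge k_\mu$, inequality (9) completes the proof. ■

If the cost is monotonic, the agreement in Theorem 1 holds at every number near $x_j$. This is because a monotonic function that equals a continuous function almost everywhere on an open interval equals it throughout.

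Consequently, under the hypotheses of the theorem, a variable is pinned at level $i$ at almost every point if its cost there is $e^u$, $1/u$, a noninteger power, or a monotonic function with dense jumps.

The theorem also shows how much the lexicographic order contributes. If each $F_i$ is linearly monotonic by itself, we may apply Theorem 1 to that objective alone. The only costs left for free variables are then $P(u)+c\log|u-\sigma|$, at every level.

## 4 Constructing Objectives That Attain the Bound

In this section we show that both bounds in Theorem 1 are attained simultaneously for every nonpolynomial log-polynomial. We begin with an example. For scalars $x,y>0$, put $\ell_r=y+rx$ and $\lambda_r=\log(\ell_r/x)$, and let

$$\begin{aligned}
F_1&=\lambda_0,\\
F_2&=z_1+\ell_2\lambda_2-2\ell_1\lambda_1+\ell_0\lambda_0,\\
F_3&=z_2-\ell_1\lambda_1+\ell_0\lambda_0,\\
F_4&=z_3+xz_2-\tfrac12\ell_2z_1-\tfrac12\big(\ell_2^2\lambda_2-2\ell_1^2\lambda_1+\ell_0^2\lambda_0\big).
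\end{aligned}$$

Once $F_1$ is fixed, $F_2$ and $F_3$ are affine. Since $F_4=z_3+xF_3-\frac12\ell_2F_2$, the last objective is affine once the first three are fixed.

Expanding the logarithms in $F_4$ produces the term $x^2\log x$. All four objectives become separable when we add variables for $\ell_1$ and $\ell_2$, and for the linear forms needed to write the two products as differences of squares.

The general construction uses divided differences. Its recurrences come from the Leibniz rule, in the same way as the B-spline recurrence in [5].

**Theorem 2** *Let $f$ be a log-polynomial on an open interval $I$, and let $i\ge\max\{1,\operatorname{depth}(f)\}$. There exist $A$, $b$, a set $\Omega$ of dimension $d=i+1$, and a separable $F=(F_1,\dots,F_i)^T$ with analytic costs, such that (A1) holds and*

(i) *$F$ is strongly linearly monotonic over $\Omega$,*

(ii) *$x_1$ has range $I$ and is free at level $i$ at every point of $\Omega$, and*

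(iii) *$f_{(i,1)}=f$.*

**Proof:** Write $f$ as in (1). We first assume that $s\ge1$, that $K=\max_\mu k_\mu\ge1$, and that $i=\operatorname{depth}(f)$. Put

$$R=K+\sum_\mu\binom{k_\mu}2,$$

so that $i=s+R$. We use independent scalar variables $x,y_1,\dots,y_s,z_1,\dots,z_R$ on the convex open set

$$x\in I,\qquad y_\mu/(x-\sigma_\mu)>0\quad(\mu=1,\dots,s).$$

By a *ratio function* we mean a function of these $s$ ratios.

Fix $\mu$ and omit it from the notation. For $0\le r\le k$, put

$$u=x-\sigma,\qquad \ell_r=y+ru,\qquad \lambda_r=\log(\ell_r/u).$$

Each $\lambda_r$ is a ratio function. For $m,r\geq0$, define

$$S_{m,r}=\frac1{m!}\sum_{h=0}^m(-1)^{m-h}\binom mh\ell_{r+h}^{\,m}\lambda_{r+h}\qquad(m+r\le k),$$

$$W_{m,r}=S_{m,r+1}-S_{m,r}\qquad(m+r\le k-1).$$

The $m$th difference of $\ell_r^m$ with respect to $r$ is $m!\,u^m$. Hence $S_{m,r}$ equals $-u^m\log|u|$ plus a constant linear combination of the functions $\ell_h^m\log|\ell_h|$.

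For $m\ge1$, apply the Leibniz rule for differences to the product $\ell_r\cdot(\ell_r^{m-1}\lambda_r)$. This gives

$$S_{m,r}=uS_{m-1,r+1}+\frac{\ell_r}{m}W_{m-1,r}=uS_{m-1,r}+\frac{\ell_{r+m}}{m}W_{m-1,r}. \tag{11}$$

Subtracting the first expression for $S_{m,r}$ from the second expression for $S_{m,r+1}$, we get

$$mW_{m,r}=\ell_{r+m+1}W_{m-1,r+1}-\ell_rW_{m-1,r}. \tag{12}$$

For a polynomial $Q=\sum c_mu^m$ of degree at most $k$, put $\Theta[Q]=-\sum c_mS_{m,0}$. The coefficient of $\log|u|$ in $\Theta[Q]$ is $Q$. If $Q$ is zero or has degree less than $k$, then (11) gives

$$\Theta[xQ]=x\,\Theta[Q]-\sum_m\frac{c_m\,\ell_{m+1}}{m+1}W_{m,0}. \tag{13}$$

We now restore the index $\mu$. For $0\le m\le K$, let $Q_\mu^{[m]}$ be the polynomial part of $Q_\mu(x)/x^{K-m}$, and put

$$H_m=\sum_{\mu=1}^s\Theta_\mu\big[Q_\mu^{[m]}\big].$$

The function $H_0$ and all the $W^\mu_{0,r}$ are ratio functions. For $m\ge1$, the difference $Q_\mu^{[m]}-xQ_\mu^{[m-1]}$ is constant, and (13) applies to $Q_\mu^{[m-1]}$.

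List the functions $W^\mu_{m,r}$ with $m\ge1$ in order of increasing $m$. There are $\binom{k_\mu}2$ of them for each $\mu$. Follow them by $H_1,\dots,H_K$, and call the whole list $\theta_1,\dots,\theta_R$. By (12) and (13),

$$\theta_\nu=\sum_{\tau<\nu}\alpha_{\nu\tau}\theta_\tau+\beta_\nu .$$

Here each $\alpha_{\nu\tau}$ is affine in $(x,y)$, and $\beta_\nu$ is a sum of ratio functions multiplied by affine functions of $(x,y)$.

Define polynomials recursively by $\pi_\nu=z_\nu+\sum_{\tau<\nu}\alpha_{\nu\tau}\pi_\tau$, and set

$$F_\mu=\log\frac{y_\mu}{x-\sigma_\mu}\quad(1\le\mu\le s),\qquad F_{s+\nu}=\theta_\nu+\pi_\nu\quad(1\le\nu\le R).$$

Then

$$F_{s+\nu}=z_\nu+\sum_{\tau<\nu}\alpha_{\nu\tau}F_{s+\tau}+\beta_\nu . \tag{14}$$

Consider a segment on which $F$ is not constant, and take the first objective that is not constant on it. If this is one of the first $s$, it is the logarithm of a linear-fractional function. Otherwise the ratios and all earlier objectives are constant, and (14) shows that it is affine on the segment. In both cases it is strictly monotonic, which proves statement (i).

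Next, fix the values of all the objectives. Each $y_\mu$ becomes an affine function of $x$, and by (14) so does each $z_\nu$. Thus every level set is an open interval of a line, along which $x$ ranges over $I$. This proves statement (ii), with $x_1=x$.

Two small changes cover the remaining cases.

- If $s\ge1$ and $K=0$, we use only the ratio objectives, and replace $F_s$ by $-\sum_\mu Q_\mu F_\mu$. The $Q_\mu$ are nonzero constants, so (i) and (ii) persist.
- If $i>\operatorname{depth}(f)$, we introduce $i-\operatorname{depth}(f)$ new unrestricted variables and use them as the first objectives. When $s=0$, these are the only objectives.

In every case there are $i+1\ge2$ independent variables.

It remains to make $F$ separable. Add a variable for each $\ell_r^\mu$ with $r\ge1$. Each objective is now a polynomial plus a sum of logarithmic terms in single variables. In the last objective, the logarithmic term in $x$ is

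$$\sum_\mu Q_\mu(x)\log|x-\sigma_\mu| .$$

Assign $P(x)$ to the cost of $x$ in that objective, and subtract it from the remaining polynomial.

In dimension at least two, every polynomial is a linear combination of powers of linear forms that avoid any prescribed finite set of directions. Indeed, a linear functional on forms of degree $m$ that annihilates $\ell^m$ for a dense set of $\ell$ annihilates all $m$th powers, and so is zero.

Expand the remaining polynomials in this way, avoiding the linear parts of the variables already present. Add one variable for each new direction. The equations defining the added variables form a system $Ax=b$ that satisfies (A1), and we take $\Omega$ to be the image of our domain. The costs are analytic, and $f_{(i,1)}=f$, which proves statement (iii). ■

These objectives have the corner property that motivated the question. Let $\mathcal P\subseteq\Omega$ be a nonempty intersection of $\{x:Ax=b\}$ with a compact box. Linear monotonicity and induction on the faces show that some vertex of $\mathcal P$ is lexicographically optimal. If the box is imposed by a leading three-piece penalty as in [1], with the other costs extended arbitrarily where undefined, that vertex is a corner optimal solution.

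We have shown that, under (A1) and (A2), locally and apart from null sets, the costs available to a free variable at level $i$ are exactly the log-polynomials of depth at most $i$. In particular, $\log u$, $u\log u$, $u^2\log u$, $u^3\log u$, and $u^4\log u$ first occur at levels $1$, $2$, $4$, $7$, and $11$. Our classification concerns one cost at a time and allows the constraints to depend on that cost. We leave open which costs occur for a prescribed matrix $A$, and the least number of variables needed to realize a given cost.
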